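\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\PG}{PG}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Deterministic Polynomial-Time Computation of Code Distance in Every Proper Minor-Closed Class of Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computing the minimum distance of a binary linear code is NP-hard, but it is easy when the Tanner graph has bounded treewidth. We show that it is enough to exclude any one fixed code as a minor. For every proper minor-closed class of binary linear codes, the minimum distance and all minimum-weight codewords can be computed from a parity-check matrix in deterministic polynomial time, with an exponent that depends on the class. This proves a conjecture of Geelen, Gerards and Whittle, and the proof does not use the structure theory of matroid minors. The result extends to every fixed finite field when a projective geometry over its prime subfield is excluded. For binary codes and fixed $b$ and $\rho$, the algorithm also lists all $(a,b)$-trapping sets with $a$ at most $\rho$ times the minimum distance. The main tool is a new bound on families of light codewords with almost disjoint supports.
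\end{abstract}

\section{Introduction}

The performance of a low-density parity-check (LDPC) code \cite{gallager} at low noise is governed by small configurations in its Tanner graph. These are the $(a,b)$-trapping sets \cite{richardson}, that is, the sets of $a$ variable nodes that leave exactly $b$ checks unsatisfied. An $(a,0)$-trapping set is the support of a codeword of weight $a$, so the most basic task is the following one.

\textbf{Problem}: MINIMUM DISTANCE

\textbf{Instance}: A parity-check matrix of a nonzero linear code of length $n$.

\textbf{Question}: What is the least weight $d$ of a nonzero codeword, and which codewords have that weight?

\noindent Vardy \cite{vardy} proved that this problem is NP-hard for binary codes. It remains so for regular LDPC codes \cite{jia}, and the size of a smallest trapping set is hard even to approximate \cite{mcgregor}. On the positive side, Peng, Liu, Yan and Wang \cite{peng} gave a linear-time dynamic program for the size and number of the smallest $(a,b)$-trapping sets, for fixed $b\ge0$, in Tanner graphs of bounded treewidth. Their result raises the question of how weak a structural restriction can be while still making the problem tractable.

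Minors give a natural form to this question \cite{kashyap}. A minor of a code is obtained by shortening and puncturing. Codes with Tanner graphs of bounded treewidth exclude a fixed code as a minor. So do many families of unbounded treewidth, such as the cycle codes and the cut codes of graphs, for which the problem asks for a shortest cycle and a minimum cut. Geelen, Gerards and Whittle \cite{ggw} conjectured that the minimum distance, or girth in the language of matroids, can be computed in polynomial time in \emph{every} minor-closed class of binary codes other than the class of all binary codes; see also \cite[Conjecture~1.3]{gk}.

The conjecture is known for codes that decompose into cycle codes, cut codes and pieces of bounded size, such as the codes of regular matroids \cite{kashyap}. Further work has followed the structure theorem announced in \cite{ggw}, according to which a highly connected member of such a class is a low-rank perturbation of a cycle code or the dual of one. Geelen and Kapadia \cite{gk} gave randomized algorithms for these two families. They named two shortcomings of their result with respect to the conjecture: it needs high connectivity, and it needs randomness. Deterministic algorithms were later found on the cut side \cite{nsz,cxz}. The method of Cong, Xu and Zhao \cite{cxz} takes polynomial time when the product of distance and rate is bounded over all shortened codes. For cycle codes this product can grow like $\log n$. In a related line of work, Gurjar and Vishnoi \cite{gv} bounded the number of near-minimum circuits of regular matroids, and their bound was sharpened in \cite{ccz,streit}.

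We prove the conjecture with a deterministic algorithm and with no connectivity assumption (Theorem~\ref{thm:main} and Corollary~\ref{cor:ggw}). More generally, fix a finite field, a projective geometry over its prime subfield, and a constant $\rho$. For codes that exclude this geometry as a minor, we compute $d$ and list all codewords within distance $\rho d$ of any given word in deterministic polynomial time. No decomposition is given or computed. The exponent depends on the field, the excluded minor and $\rho$. It is large, so the algorithm does not replace that of \cite{peng} when the treewidth is small.

The algorithm is a form of information-set decoding \cite{prange}, or of Karger's contraction algorithm \cite{karger}. It shortens the code on sets of coordinates that avoid the unknown word, until the distance has grown by more than a logarithmic factor. At that point there are so many disjoint information sets that one of them avoids the unknown word. A pseudorandom set with a seed of $O(\log n)$ bits can double the distance, in the manner of \cite{fgt}. However, trying all seeds for all the doublings takes time $n^{\Theta(\log\log n)}$. A union bound over codewords does not allow longer jumps, because there can be $n^{\Omega(\alpha)}$ codewords of weight at most $\alpha d$.

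Our main step removes $\alpha$ from the exponent of $n$. In a graph of girth $d$, every cycle contains a path with $\lceil d/2\rceil-1$ edges, and there are few such paths because each is determined by its ends. We prove an analogue for every code with an excluded minor as above (Theorem~\ref{thm:disjoint} and Corollary~\ref{cor:pieces}). There is a family of $n^{O(1)}(2d)^{\alpha^{O(1)}}$ sets, each of size $\Omega(d)$, such that the support of every nonzero codeword of weight at most $\alpha d$ contains one of them. When $d$ is polylogarithmic in $n$, a constant number of seeds therefore suffices. The general case reduces to this one by deterministic puncturing.

Section~\ref{sec:prelim} fixes notation and collects standard tools. Section~\ref{sec:b0} proves the results on minimum distance. Section~\ref{sec:b} treats trapping sets with $b>0$, for which a restriction on $a$ turns out to be necessary. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

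\section{Preliminaries}
\label{sec:prelim}

\subsection{Codes and Trapping Sets}

A code is a subspace $C\subseteq\F_q^E$, where $q$ is a power of a prime $p$. The weight of a vector $y$ is $|y|=|\supp y|$. The minimum distance is $d(C)$, with $d(\{0\})=\infty$. If $H$ is a parity-check matrix of $C$, then $Hy$ is the \emph{syndrome} of $y$. An \emph{information set} is a set $I\subseteq E$ such that restriction to $I$ is a bijection from $C$ to $\F_q^I$. Throughout, $n\ge2$ is an upper bound on the length $|E|$, logarithms written $\log$ are to base $2$, and $\ell=\lceil\log n\rceil$.

\begin{definition}
Let $G$ be the Tanner graph of a binary matrix $H$. A nonempty set of $a$ variable nodes, with indicator vector $x$, is an $(a,b)$-trapping set of $G$ if $|Hx|=b$.
\end{definition}

\subsection{Minors}

For $U\subseteq E$, the \emph{punctured} code $C|_U$ consists of the restrictions of all codewords to $U$. The \emph{shortened} code $C[U]$ consists of the codewords supported in $U$, and is regarded as a code of length $|U|$. To shorten \emph{on} a set $Z$ means to pass to $C[E\setminus Z]$. A \emph{minor} of $C$ is obtained by a sequence of these operations, up to renaming of coordinates. A minor-closed class of binary codes is \emph{proper} if it does not contain all binary codes.

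The matroid of $C$ is the column matroid of a parity-check matrix. Shortening and puncturing correspond to deletion and contraction, and a generator matrix represents the dual matroid \cite{oxley}. The projective geometry $\PG(t-1,p)$ is the matroid of the $p$-ary Hamming code of redundancy $t$.

\begin{definition}
For $t\ge3$, let $\TT_{q,t}$ be the class of codes over $\F_q$ whose matroid has no $\PG(t-1,p)$ minor.
\end{definition}

This class is minor-closed. Every binary code is a minor of a binary Hamming code, so every proper minor-closed class of binary codes lies in some $\TT_{2,t}$. We fix $q$ and $t$ and write $\TT=\TT_{q,t}$. The constants $h,s,\kappa,c_1,\dots,c_6$ below are positive integers. They and the constant $\eps>0$ depend only on $q$ and $t$.

\subsection{Set Systems}

A family of sets \emph{shatters} $X$ if every subset of $X$ is the intersection of $X$ with a member of the family. We use the Sauer--Shelah lemma \cite{sauer,shelah}: a family of subsets of an $m$-element set that shatters no set of size greater than $v$ has at most $(m+1)^v$ members.

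The next two lemmas are standard applications of expander walks \cite{aks} and of conditional expectations \cite{raghavan}.

\begin{lemma}
\label{lem:separate}
Fix $\gamma\in(0,1]$ and $c\ge1$. Given integers $1\le w\le n$, one can construct in time $n^{O(1)}$ a family $\mathcal Z$ of subsets of $[n]$ with the following property. Let $S\subseteq[n]$ have at most $w$ elements. Let $\mathcal P$ be a family of at most $n^c$ subsets of $[n]\setminus S$, each of size at least $\gamma w$. Then some $Z\in\mathcal Z$ is disjoint from $S$ and meets every member of $\mathcal P$.
\end{lemma}

\begin{proof}
Take a prime $Q$ with $8n\le Q\le16n$ and put $r=\lfloor Q/(4w)\rfloor$. For $(\xi,\zeta)\in\mathbb Z_Q^2$ let
\[
Z_{\xi,\zeta}=\{e\in[n]:(\xi e+\zeta\bmod Q)<r\}.
\]
For uniform $(\xi,\zeta)$, the events $e\in Z_{\xi,\zeta}$ are pairwise independent. Each has probability $\beta=r/Q\in[\frac1{8w},\frac1{4w}]$.

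We may assume that each $P\in\mathcal P$ has size $\lceil\gamma w\rceil\le w$. Call $(\xi,\zeta)$ \emph{good for $P$} if $Z_{\xi,\zeta}\cap(P\cup S)$ is a single element of $P$. This has probability at least $|P|\beta(1-2w\beta)\ge\gamma/16$.

A fixed power of the Margulis graph is an explicit regular graph of constant degree on $\mathbb Z_Q^2$ whose nontrivial normalized eigenvalues have absolute value at most $\gamma/32$ \cite[Section~8]{hlw}. A random walk with $L$ steps avoids all pairs good for $P$ with probability at most $(1-\gamma/32)^L$ \cite[Theorem~3.6]{hlw}. For a suitable $L=O(\log n)$ this is less than $n^{-c}$. Hence some walk visits a good pair for every $P\in\mathcal P$. Let $\mathcal Z$ contain, for every walk with $L$ steps and every subset of its vertices, the union of the corresponding sets $Z_{\xi,\zeta}$. There are $Q^22^{O(L)}$ such unions, and one of them has the required property.
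\end{proof}

\begin{lemma}
\label{lem:round}
Given $M\ge1$ subsets of a finite set and a rational $\beta\in[0,1]$, one can find in deterministic polynomial time a set $A$ such that every given set $F$ satisfies
\[
\tfrac12\beta|F|-\log(2M)\le|F\cap A|\le2\beta|F|+\log(2M).
\]
\end{lemma}

\begin{proof}
If $A$ contains each element independently with probability $\beta$, then
\[
\sum_F\left(\frac{2^{|F\cap A|}}{(1+\beta)^{|F|}}+\frac{2^{-|F\cap A|}}{(1-\beta/2)^{|F|}}\right)
\]
has expectation $2M$. Its conditional expectations can be computed exactly, so we can decide the elements one at a time without increasing them. At the end every term is at most $2M$. Take logarithms, and use $\log(1+\beta)\le2\beta$ and $-\log(1-\beta/2)\ge\beta/2$.
\end{proof}

\section{Computing the Minimum Distance ($b=0$) of Codes with an Excluded Minor}
\label{sec:b0}

This section proves the following theorem.

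\begin{theorem}
\label{thm:main}
Fix $q$, $t$ and an integer $\rho\ge1$. There is a deterministic polynomial-time algorithm that takes a parity-check matrix of a nonzero code $C\in\TT_{q,t}$ and a word $v$, computes $d(C)$, and lists all codewords within distance $\rho\,d(C)$ of $v$.
\end{theorem}

\subsection{Properties of Codes with an Excluded Minor}

The excluded minor enters the proof only through the next lemma, which is known.

\begin{lemma}
\label{lem:growth}
There is a constant $h$ such that a generator matrix or parity-check matrix of rank $r$ of a code in $\TT$ has at most $(r+1)^h$ distinct columns.
\end{lemma}

\begin{proof}
Let $q=2$. Reduce the matrix to $r$ rows containing an identity matrix, and view its columns as sets of rows. If they shatter a set of $t'$ rows, then contracting the unit vectors of the other rows exhibits a $\PG(t'-1,2)$ minor. For $t'$ large in terms of $t$, this geometry has both $\PG(t-1,2)$ and its dual as minors, which is impossible. The Sauer--Shelah lemma now gives the bound.

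For general $q$ we use a theorem of Geelen and Kabell \cite{gkab}; see also \cite[Theorem~1.1]{gn}. Suppose that a minor-closed class of matroids contains neither all rank-$2$ uniform matroids nor, for any prime power $q'$, all $\F_{q'}$-representable matroids. The theorem says that its members of rank $r\ge1$ have at most $r^{O(1)}$ parallel classes. The matroids of the codes in $\TT$ form such a class, and so do their duals. Indeed, $U_{2,q+2}$ is not representable over $\F_q$, and $\PG(2,q')$ is not representable over $\F_q$ unless $q'$ is a power of $p$. In the latter case both $\PG(t-1,p)$ and its dual are $\F_{q'}$-representable. Finally, a parallel class contains at most $q-1$ distinct columns.
\end{proof}

The next proof uses the packing argument of Dudley \cite{dudley}. Packing bounds were combined with matroid growth rates by Davies \emph{et al.} \cite{davies}, in the case of linear growth.

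\begin{lemma}
\label{lem:columns}
Let $C\in\TT$ have length at most $\lambda\,d(C)$, where $\lambda\ge1$. Then a generator matrix of $C$ has at most $(2\lambda)^{c_1}$ distinct columns. In particular, $\dim C\le(2\lambda)^{c_1}$.
\end{lemma}

\begin{proof}
Let $K=\dim C$ and $d=d(C)$. The case $K=0$ is trivial, and if $d\le3$ the length is at most $3\lambda$. Otherwise take a parity-check matrix $[I\mid A]$, where $A$ has $K$ columns. Any two columns of $A$ differ in at least $d-2\ge d/2$ rows. A random row therefore distinguishes them with probability at least $1/(2\lambda)$. By a union bound, some set of at most $\lceil4\lambda\ln K\rceil$ rows distinguishes all pairs.

Delete the other rows and their unit columns. The result is a parity-check matrix of a punctured code, so Lemma~\ref{lem:growth} gives $K\le(4\lambda\ln K+2)^h$. Since $\ln K\le2hK^{1/(2h)}$, we obtain $K\le(10h\lambda)^{2h}$. By Lemma~\ref{lem:growth} again, a generator matrix has at most $(K+1)^h$ distinct columns.
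\end{proof}

Assouad's duality argument \cite{assouad} turns this into a bound on light codewords.

\begin{lemma}
\label{lem:traces}
Let $C\in\TT$, $d(C)\ge D>0$, $\alpha\ge1$ and $B\subseteq E$. The codewords of weight at most $\alpha D$ have at most
\[
(q|B|+1)^{(2\alpha)^{c_2}}
\]
distinct restrictions to $B$.
\end{lemma}

\begin{proof}
Encode the restriction of $y$ as the set $\{(e,y_e):e\in B\cap\supp y\}$. Suppose that these sets shatter a set of $2^r$ pairs, where $r\ge1$. Index the pairs by the subsets $T$ of $[r]$. For $i\in[r]$, choose a codeword $y_i$ of weight at most $\alpha D$ whose set contains the pair indexed by $T$ exactly when $i\in T$.

Let $U$ be the union of the supports of $y_1,\dots,y_r$, so $|U|\le r\alpha D$. If a pair $(e,\mu)$ has a nonempty index $T$, then $e\in U$. Moreover, $T$ is determined by $\mu$ and by column $e$ of a generator matrix of $C[U]$. Lemma~\ref{lem:columns} gives $2^r\le q(2r\alpha)^{c_1}$. As $r^{c_1}=O(2^{r/2})$, it follows that $2^r=O(\alpha^{2c_1})$. Thus every shattered set has size at most $(2\alpha)^{c_2}$ for a suitable $c_2$, and the Sauer--Shelah lemma applies.
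\end{proof}

With $B=E$, the lemma bounds the number of codewords of weight at most $\alpha\,d(C)$ by a polynomial whose degree depends on $\alpha$. We use this to find disjoint information sets. A bound like \eqref{eq:moore} below was obtained by Nelson and van Zwam \cite{nvz} for constant-rate codes close to frame matroids or their duals.

\begin{lemma}
\label{lem:info}
A nonzero code $C\in\TT$ of length at most $n$ has at least $\lfloor d(C)/(c_3\ell)\rfloor$ pairwise disjoint information sets. A largest family of disjoint information sets can be found in deterministic polynomial time.
\end{lemma}

\begin{proof}
We first show that every $U\subseteq E$ satisfies
\begin{equation}
\label{eq:moore}
\dim C[U]\le c_3\ell\,|U|/d(C).
\end{equation}
Suppose that a shortening of $C[U]$ has distance at least $D$, where $D\le|U|$. By Lemma~\ref{lem:traces} it has $2^{O(\ell)}$ codewords of weight at most $2D$. A random sample of $O(\ell|U|/D)$ coordinates of $U$ meets the supports of all the nonzero ones with positive probability. Shortening on such a sample raises the distance above $2D$. Repeat this for $D=d(C),2d(C),4d(C),\dots$ until the code is zero. In total we shorten on $O(\ell|U|/d(C))$ coordinates, and each lowers the dimension by at most one. This proves \eqref{eq:moore}.

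Edmonds' base packing theorem \cite{edmonds} says that $C$ has $m$ disjoint information sets if and only if $|U|\ge m\dim C[U]$ for all $U\subseteq E$. His matroid partition algorithm finds them.
\end{proof}

\subsection{Codewords with Almost Disjoint Supports}

In the following theorem, neither $\eps$ nor the exponent of $n$ depends on $\alpha$.

\begin{theorem}
\label{thm:disjoint}
There are constants $\eps\in(0,1)$, $\kappa$ and $c_4$ with the following property. Let $C\in\TT$ have length at most $n$, let $d(C)\ge D\ge1$, and let $\alpha\ge2$. Let $\mathcal G$ be a set of nonzero codewords of weight at most $\alpha D$ such that
\[
|\supp g\cap\supp g'|\le\eps D
\]
for all distinct $g,g'\in\mathcal G$. Then $|\mathcal G|\le n^{\kappa}(2D)^{\alpha^{c_4}}$.
\end{theorem}

The proof repeatedly replaces members of $\mathcal G$ by lighter vectors. These vectors need not be codewords, but they come in large groups with a common syndrome. We show that such a replacement is possible whenever there are many groups. It cannot go on indefinitely, because two distinct vectors with the same syndrome are at distance at least $D$.

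\begin{proof}
Choose $s\ge2$ with $2^s-1>(16s)^{c_1}$, and put
\[
\kappa=2^{s-1},\qquad\eps=\frac1{160\,s\,2^s},\qquad\delta=\frac{\eps^2D}{q\alpha}.
\]
Let $\Theta$ be the integer part of $(2qs\alpha D+1)^{(2\alpha)^{c_2}}$. By Lemma~\ref{lem:traces}, the codewords of weight at most $\alpha D$ have at most $\Theta$ restrictions to any set of at most $2s\alpha D$ coordinates. Put $\omega_j=\alpha D-j\delta$, and let $J$ be the least $j$ with $\omega_j<D/2$. Then $J\le q\alpha^2/\eps^2$. Finally, put
\[
R=11s\Theta,\qquad N_j=R^{J-j+1}\quad(0\le j\le J).
\]

\noindent\textbf{Fragments and bundles}: A \emph{fragment with owner} $g\in\mathcal G$ is a vector $z\in\F_q^E$, labelled by $g$, such that
\begin{equation}
\label{eq:fragment}
|z|\cdot|\supp z\setminus\supp g|\le\eps^2D^2.
\end{equation}
This condition is preserved when the support of $z$ shrinks. It implies $|\supp z\setminus\supp g|\le\eps D$. Hence fragments $z,z'$ with different owners satisfy
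\begin{equation}
\label{eq:overlap}
|\supp z\cap\supp z'|\le3\eps D.
\end{equation}

A \emph{$j$-bundle} consists of $N_j$ fragments that are distinct as vectors, have distinct owners, have weight at most $\omega_j$, and have a common syndrome. Bundles are \emph{disjoint} if they share no owner. Any $N_0$ members of $\mathcal G$, each labelled by itself, form a $0$-bundle. There is no $J$-bundle, because $N_J\ge2$ and $2\omega_J<D$.

\smallskip
\noindent\textbf{Claim}: \emph{Let $0\le j<J$ and $m=100s^3\Theta N_{j+1}n^\kappa$. Given $m$ pairwise disjoint $j$-bundles, there is a $(j+1)$-bundle all of whose owners are owners in the given bundles.}
\smallskip

Suppose that the claim is false. Write $\omega=\omega_j\ge D/2$ and $N=N_{j+1}$, and consider only owners from the given bundles. By \eqref{eq:overlap}, fragments of weight greater than $3\eps D$ with distinct owners are distinct vectors. Our supposition therefore implies the following.
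\begin{itemize}
\item[$(*)$] A set of fragments with distinct owners, a common syndrome, and weights in $(3\eps D,\,\omega-\delta]$ has fewer than $N$ members.
\end{itemize}
It also implies that each given bundle has fewer than $N$ fragments of weight at most $\omega-\delta$. Discard those. Every remaining fragment $z$ satisfies
\begin{equation}
\label{eq:heavy}
\omega\ge|z|>\omega-\delta\ge3\omega/4\ge3D/8.
\end{equation}
In each bundle, call one remaining fragment the \emph{leader} and the others its \emph{partners}. Each leader has at least $(R-1)N$ partners.

\smallskip
\noindent\textbf{A random configuration}: We make the following choices, in the style of dependent random choice \cite{fs}.
\begin{enumerate}
\item Choose a leader $z_0$ uniformly.
\item For each nonempty $T\subseteq[s]$, choose $e_T\in\supp z_0$ uniformly and independently. For $i\in[s]$ let $\mathbf e_i=(e_T)_{T\ni i}\in E^\kappa$.
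\item Independently for each $i\in[s]$, choose a leader $z_i$ from the conditional distribution of $z_0$ given the value of $\mathbf e_i$. Then choose a partner $z_i'$ of $z_i$ uniformly.
\end{enumerate}
The pair $(z_i,\mathbf e_i)$ has the same distribution as $(z_0,\mathbf e_i)$. In particular, $e_T\in\supp z_i$ whenever $i\in T$. Put $S_i=\supp z_i$, $S_i'=\supp z_i'$ and
\[
U=\bigcup_{i\in[s]}(S_i\cup S_i'),\qquad B_i=\bigcup_{r\in[s]\setminus\{i\}}(S_r\cup S_r').
\]
Then $|U|\le2s\omega$. A \emph{short word} is a nonzero codeword of weight at most $\omega/4$ supported in $U$. We now describe five events and show that each has probability at most $1/10$.

\smallskip
\noindent\textbf{Event 1}: \emph{Some $\mathbf e_i$ is rare}, meaning that the value it takes has probability less than $1/(10sn^\kappa)$.

Each $\mathbf e_i$ has at most $n^\kappa$ values, so the probability is at most $1/10$. We also record a consequence of Bayes' rule. If $\mathbf e_i$ is not rare, each leader is chosen as $z_i$ with conditional probability at most
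\begin{equation}
\label{eq:atom}
\frac{10sn^\kappa}{m}=\frac1{10s^2\Theta N}.
\end{equation}

\noindent\textbf{Event 2}: \emph{No $\mathbf e_i$ is rare, and two of $z_0,z_1,\dots,z_s$ coincide.}

There are at most $s^2$ pairs, so the bound follows from \eqref{eq:atom}.

\smallskip
\noindent\textbf{Event 3}: \emph{For some $i$ and $T$, either $i\in T$ and $e_T\in S_i'$, or $i\notin T$, $z_i\ne z_0$ and $e_T\in S_i\cup S_i'$.}

Let $i\in T$. Given $z_i$, the coordinate $e_T$ is uniform on $S_i$ and independent of $z_i'$. By \eqref{eq:overlap} and \eqref{eq:heavy}, it lies in $S_i'$ with probability at most $8\eps$. Now let $i\notin T$. Given $z_0$, the coordinate $e_T$ is uniform on $\supp z_0$ and independent of $(z_i,z_i')$. If $z_i\ne z_0$, these three fragments have distinct owners, so the probability is at most $16\eps$. The total is at most $16s2^s\eps=1/10$.

\smallskip
\noindent\textbf{Event 4}: \emph{For some $i$, some short word $y$ satisfies}
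\[
|\supp y\setminus(B_i\cup S_i)|\ge q\delta.
\]

Fix $i$ and condition on all choices except $z_i'$. This fixes $B=B_i\cup S_i$. For each partner $z'$ of $z_i$ that causes the event for this $i$, pick a corresponding word $y$. Let $u$ be obtained from $y$ by setting its entries in $B$ to zero. Then $\supp u\subseteq\supp z'$ and $q\delta\le|u|\le\omega/4$. After multiplying $y$ by a suitable nonzero scalar, $u$ agrees with $z'$ on at least $\delta$ coordinates of $\supp u$.

The vector $z'-u$ is supported in $\supp z'$, so it is a fragment with the same owner as $z'$. By \eqref{eq:heavy},
\[
3\eps D<\omega/2\le|z'-u|\le\omega-\delta.
\]
Its syndrome is $Hz_i+H(y-u)$. This is determined by the restriction of $y$ to $B$, so it takes at most $\Theta$ values. By $(*)$, fewer than $\Theta N$ partners cause the event. Summing over $i$, the probability is at most $s\Theta/(R-1)\le1/10$.

\smallskip
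\noindent\textbf{Event 5}: \emph{For some $i$, the tuple $\mathbf e_i$ is not rare and some short word $y$ satisfies}
\[
|\supp y\setminus(B_i\cup S_i)|<q\delta,\qquad|\supp y\setminus B_i|>3\eps D.
\]

Fix $i$ and condition on all choices except $z_i$ and $z_i'$, with $\mathbf e_i$ not rare. This fixes $B_i$. For each leader $z$ that causes the event for this $i$ together with some partner, pick such a partner and a corresponding word $y$. Let $u$ be obtained from $y$ by setting its entries in $B_i$ to zero. Then
\[
3\eps D<|u|\le\omega/4\le\min\{|z|/2,\ \omega-\delta\}.
\]
Fewer than $q\delta$ coordinates of $\supp u$ lie outside $\supp z$. If $g$ is the owner of $z$, it follows that
\begin{align*}
|u|\cdot|\supp u\setminus\supp g|
&\le\tfrac12|z|\bigl(|\supp z\setminus\supp g|+q\delta\bigr)\\
&\le\tfrac12\eps^2D^2+\tfrac12\alpha Dq\delta=\eps^2D^2.
\end{align*}
So $u$ is a fragment with owner $g$. Its syndrome $-H(y-u)$ is determined by the restriction of $y$ to $B_i$, and takes at most $\Theta$ values. By $(*)$, there are fewer than $\Theta N$ such leaders $z$. By \eqref{eq:atom}, the probability, summed over $i$, is at most $1/(10s)$.

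\smallskip
\noindent\textbf{Proof of the claim}: Fix an outcome in which none of the five events occurs. Then $z_0,\dots,z_s$ are distinct. Each $z_i-z_i'$ is a codeword supported in $U$. Since Event~3 does not occur, this codeword is nonzero at $e_T$ exactly when $i\in T$. A generator matrix of $C[U]$ therefore has at least $2^s-1>(16s)^{c_1}$ distinct columns. Lemma~\ref{lem:columns} with $\lambda=8s$ gives
\[
d(C[U])<|U|/(8s)\le\omega/4.
\]
Thus a short word $y$ exists.

Since Events~1, 4 and~5 do not occur, $|\supp y\setminus B_i|\le3\eps D$ for every $i$. A coordinate that belongs to every $B_i$ lies in $(S_i\cup S_i')\cap(S_r\cup S_r')$ for some $i\ne r$. The $2s$ fragments $z_i,z_i'$ have distinct owners, so \eqref{eq:overlap} yields
\[
|y|\le3\eps D\left(s+4\binom s2\right)\le6s^2\eps D<D.
\]
This contradicts $d(C)\ge D$ and proves the claim.

\smallskip
\noindent\textbf{Counting}: Let $m_j$ be the largest number of pairwise disjoint $j$-bundles. Take largest disjoint families at levels $j$ and $j+1$. At most $m_{j+1}N_{j+1}$ bundles of the first family share an owner with the second. If $m$ other bundles remained, the claim would enlarge the second family. Hence
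\[
m_j\le N_{j+1}\bigl(m_{j+1}+100s^3\Theta n^\kappa\bigr).
\]
Since $m_J=0$, we get $m_0\le100s^3\Theta n^\kappa N_0^{J+1}$. Therefore
\[
|\mathcal G|<(m_0+1)N_0\le n^\kappa R^{O(J^2)}.
\]
Here $J=O(\alpha^2)$ and $\log R=O(\alpha^{c_2+1}\log(2D))$. As $\alpha\ge2$, the stated bound holds for a suitable $c_4$.
\end{proof}

\begin{corollary}
\label{cor:pieces}
Let $C$, $D$ and $\alpha$ be as in Theorem~\ref{thm:disjoint}. There is a family $\mathcal P$ of at most $n^\kappa(2D)^{\alpha^{c_5}}$ sets of coordinates, each of size greater than $\eps D$, such that the support of every nonzero codeword of weight at most $\alpha D$ contains a member of $\mathcal P$.
\end{corollary}

\begin{proof}
Take a maximal set $\mathcal G$ as in Theorem~\ref{thm:disjoint}. For every nonzero codeword $y$ of weight at most $\alpha D$, some $g\in\mathcal G$, possibly $y$ itself, satisfies $|\supp y\cap\supp g|>\eps D$. Let $\mathcal P$ consist of all these intersections. By Lemma~\ref{lem:traces}, each $g$ contributes at most $(q\alpha D+1)^{(2\alpha)^{c_2}}$ of them.
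\end{proof}

The algorithm never computes $\mathcal P$. It uses only the existence of this family.

\subsection{List Decoding up to a Polylogarithmic Radius}

\begin{proposition}
\label{prop:small}
Fix an integer $\rho\ge1$. Let $C\in\TT$ have length at most $n$. Given $C$, a word $v$ and a positive integer $D\le\min\{d(C),\ell^4\}$, one can list all codewords within distance $\rho D$ of $v$ in deterministic time $n^{O(1)}$.
\end{proposition}

\begin{proof}
We may assume that $n$ exceeds a constant depending on $q,t,\rho$, since otherwise exhaustive search suffices. Put
\[
w=\rho D,\qquad k_0=(2\rho+2)^{c_1}+1.
\]
Let $\mathcal Z$ be the family of Lemma~\ref{lem:separate} for $w$, $\gamma=\eps/(\rho k_0)$ and $c=\kappa+1$, with its members intersected with $E\subseteq[n]$.

Run Algorithm~\ref{alg:list}. A codeword is determined by its entries on $Y\cup Z\cup I$, so each linear system has at most one solution. Every loop has polynomially many iterations. It remains to show that every codeword $x$ within distance $w$ of $v$ is found. Let $S=\supp(v-x)$.

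\begin{algorithm}[t]
\caption{LIST($C,v,w$)}
\label{alg:list}
\ForEach{$Y\subseteq E$ with $|Y|<k_0$, and each union $Z$ of $4c_5$ members of $\mathcal Z$ (repetition allowed)}{
Let $C'=C[E\setminus(Y\cup Z)]$\;
Find a largest family $\mathcal I$ of disjoint information sets of $C'$, with $\mathcal I=\{\emptyset\}$ if $C'=\{0\}$\;
\ForEach{$I\in\mathcal I$ and $u\in\F_q^Y$}{
Solve for $x\in C$ equal to $u$ on $Y$ and to $v$ on $Z\cup I$\;
Output $x$ if it exists and $|v-x|\le w$\;
}
}
\end{algorithm}

\smallskip
\noindent\textbf{Choice of $Y$}: Start with $Y=\emptyset$. As long as some nonzero codeword $y$ vanishes on $Y$ and has $|\supp y\setminus S|<D/k_0$, add one coordinate of $\supp y$ to $Y$. The codewords chosen in this way are linearly independent. If there were $k_0$ of them, their supports would lie in a set of at most $(\rho+1)D$ coordinates, contrary to Lemma~\ref{lem:columns}. So the process stops with $|Y|<k_0$.

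Let $C_0$ be obtained by shortening $C$ on $Y$ and then puncturing the remaining coordinates of $S$. By the choice of $Y$, this puncturing is injective and $d(C_0)\ge D_0:=\lceil D/k_0\rceil$.

\smallskip
\noindent\textbf{Choice of $Z$}: Put $\alpha=\ell^{1/(2c_5)}\ge2$ and $D_j=\alpha^jD_0$ for $0\le j\le4c_5$. Then $D_j\le\ell^6$. Suppose that $j<4c_5$ and that $C_j$ is a shortening of $C_0$ with $d(C_j)\ge D_j$. Apply Corollary~\ref{cor:pieces} to $C_j$, $D_j$ and $\alpha$. The resulting family has at most
\[
n^\kappa(2\ell^6)^{\sqrt\ell}\le n^{\kappa+1}
\]
members. They are disjoint from $S$ and have size greater than $\eps D_0\ge\gamma w$. By Lemma~\ref{lem:separate}, some $Z_j\in\mathcal Z$ is disjoint from $S$ and meets all of them. It then meets the support of every nonzero word of $C_j$ of weight at most $\alpha D_j$. Shortening $C_j$ on $Z_j$ gives a code $C_{j+1}$ with $d(C_{j+1})\ge D_{j+1}$. Let $Z$ be the union of the $4c_5$ sets $Z_j$.

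\smallskip
\noindent\textbf{Choice of $I$}: For these $Y$ and $Z$, every nonzero word of $C'$ punctures to a nonzero word of $C_{4c_5}$. Hence $d(C')\ge\ell^2D/k_0$. If $C'\ne\{0\}$, Lemma~\ref{lem:info} gives
\[
|\mathcal I|\ge\lfloor\ell D/(c_3k_0)\rfloor>w.
\]
So in either case some $I\in\mathcal I$ is disjoint from $S$. The codeword $x$ agrees with $v$ on $Z\cup I$, and it is output when $u$ is its restriction to $Y$.
\end{proof}

\subsection{Computing the Minimum Distance}

We remove the bound $D\le\ell^4$ by puncturing. Proposition~\ref{prop:small} is used both to construct suitable punctured codes and to decode them.

\begin{proposition}
\label{prop:large}
Proposition~\ref{prop:small} holds for every positive integer $D\le d(C)$.
\end{proposition}

\begin{proof}
We may assume that $C\ne\{0\}$, that $D>\ell^4$, and that $n$ is large. Put $m=\lfloor D/(c_3\ell)\rfloor$ and $L=\lceil3\log\ell\rceil$, so that $\ell^3\le2^L\le2\ell^3$. For $0\le j\le L$ we construct sets $X_1^j,\dots,X_m^j\subseteq E$ such that
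\begin{equation}
\label{eq:invariant}
|\supp y\cap X_i^j|\ge2^j\quad\text{for all }i\text{ and all }y\in C\setminus\{0\}.
\end{equation}
In particular, every word of $C|_{X_i^j}$ extends uniquely to a word of $C$. For $j=0$, take $m$ disjoint information sets from Lemma~\ref{lem:info}.

Let $j\ge1$. For each $i$, apply Proposition~\ref{prop:small} to $C|_{X_i^{j-1}}$ with distance bound $2^{j-1}$, radius $2^j$ and $v=0$. This yields the list $\mathcal L_i$ of all nonzero $y\in C$ with $|\supp y\cap X_i^{j-1}|<2^j$. Consider the following subsets of $[m]\times E$:
\[
\{i\}\times\supp y\ \ (i\in[m],\,y\in\mathcal L_i),\qquad[m]\times\{e\}\ \ (e\in E).
\]
By Lemma~\ref{lem:traces}, their number $M$ satisfies $\log(2M)\le c_6\ell$. Apply Lemma~\ref{lem:round} with $\beta=2(2^j+c_6\ell)/D\le1$ to obtain a set $A$, and put
\[
X_i^j=X_i^{j-1}\cup\{e:(i,e)\in A\}.
\]
For $y\in\mathcal L_i$ we have $|y|\ge D$, so $|\supp y\cap X_i^j|\ge\beta D/2-c_6\ell=2^j$. All other nonzero codewords already met this bound. Thus \eqref{eq:invariant} holds.

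At step $j$, each coordinate is added to at most $2\beta m+c_6\ell$ sets. The number of final sets $X_i^L$ that contain a given coordinate is therefore at most
\[
1+\sum_{j=1}^L\left(\frac{4m(2^j+c_6\ell)}D+c_6\ell\right)\le\frac{8m2^L}D+O(\ell\log\ell).
\]
Since $m2^L/D\ge\ell^2/(2c_3)$, this is at most $9m2^L/D$.

Let $x$ be a codeword with $|v-x|\le\rho D$. By averaging, some $i$ satisfies
\[
|\supp(v-x)\cap X_i^L|\le9\rho\,2^L.
\]
Apply Proposition~\ref{prop:small} to each $C|_{X_i^L}$ and the restriction of $v$, with distance bound $2^L\le\ell^4$ and with $9\rho$ in place of $\rho$. Extend the outputs to $C$ and keep those within distance $\rho D$ of $v$. The codeword $x$ is among them. In total we have made $m(L+1)$ calls to Proposition~\ref{prop:small}, none of them nested, so the time is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start with $D=1\le d(C)$. Use Proposition~\ref{prop:large} to list the codewords of weight at most $2D$. If there is a nonzero one, the least nonzero weight in the list is $d(C)$. Otherwise $d(C)>2D$, and we double $D$ and repeat. After at most $\ell$ rounds $d(C)$ is known. One more call, with $D=d(C)$, lists the codewords within distance $\rho\,d(C)$ of $v$.
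\end{proof}

Taking $q=2$, $\rho=1$ and $v=0$ proves the conjecture of Geelen, Gerards and Whittle.

\begin{corollary}
\label{cor:ggw}
For every proper minor-closed class of binary linear codes, MINIMUM DISTANCE can be solved in deterministic polynomial time. In particular, in every proper minor-closed class of binary matroids, the girth can be computed from a binary representation in deterministic polynomial time.
\end{corollary}

The only other minor-closed class of binary codes is the class of all of them, for which the problem is NP-hard \cite{vardy}.

\section{Computing Small Trapping Sets with $b>0$ in Codes with an Excluded Minor}
\label{sec:b}

Trapping sets with $b>0$ depend on the Tanner graph and not only on the code. The following results hold for every Tanner graph of the code, including dense graphs and graphs with redundant checks.

\begin{theorem}
\label{thm:trap}
Fix a proper minor-closed class of binary codes and integers $b\ge0$ and $\rho\ge1$. Given a Tanner graph of a nonzero code $C$ in the class, one can list all $(a,b)$-trapping sets with $a\le\rho\,d(C)$ in deterministic polynomial time.
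\end{theorem}

\begin{proof}
Let $H$ have $m$ rows. For each of the $\binom mb$ vectors $\sigma$ of weight $b$, solve $Hv=\sigma$. If there is a solution $v$, the vectors with syndrome $\sigma$ are the vectors $v-x$ with $x\in C$. Theorem~\ref{thm:main} lists those of weight at most $\rho\,d(C)$. Output the supports of the nonzero ones.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:trap}, the size and the number of the smallest trapping sets with at most $b$ unsatisfied checks can be computed in deterministic polynomial time.
\end{corollary}

\begin{proof}
The support of a minimum-weight codeword has no unsatisfied checks, so the smallest size is at most $d(C)$. Apply Theorem~\ref{thm:trap} with $\rho=1$ to each of $0,1,\dots,b$.
\end{proof}

For bounded treewidth, the algorithm of \cite{peng} handles exactly $b$ unsatisfied checks with no bound on $a$. This does not extend to all proper minor-closed classes unless $\mathrm P=\mathrm{NP}$.

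\begin{proposition}
For every fixed $b\ge1$, finding the least $a$ for which an $(a,b)$-trapping set exists is NP-hard on Tanner graphs of cut codes of graphs.
\end{proposition}

\begin{proof}
Let $C$ be the cut code of a nonbipartite graph with $n$ edges, so the all-one vector $\mathbf1$ is not in $C$. The least weight in $\mathbf1+C$ is $n$ minus the size of a maximum cut, which is NP-hard to compute \cite{gjs}. Choose a basis of $C^\perp$ in which exactly one vector has odd weight. Let $H$ contain $b$ copies of that vector and $b+1$ copies of each of the others. Then $|Hx|=b$ if and only if $x\in\mathbf1+C$.
\end{proof}

\section{Examples}
\label{sec:examples}

We check that the binary codes studied in \cite{peng} and \cite{gk} satisfy the hypothesis of Theorem~\ref{thm:main}.

\smallskip
\noindent\textbf{Bounded treewidth}: A code with a Tanner graph of treewidth $k$ lies in $\TT_{2,t}$ for $t=k+5$. Suppose instead that it has a $\PG(t-1,2)$ minor on a set $X$ of variable nodes. Removing a suitable bag of at most $k+1$ nodes splits the graph into two nonadjacent parts, each containing at most $2|X|/3$ nodes of $X$. Let $E_1$ be the set of variable nodes in the first part and let $E_2=E\setminus E_1$. Columns from different parts share only rows in the bag, so
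\[
\rk(E_1)+\rk(E_2)-\rk(E)\le k+1.
\]
The left side does not increase on passing to a minor \cite{oxley}. But each $E_i$ contains at least $(2^t-1)/3-k-1\ge2^{t-2}$ points of the geometry, and these have rank at least $t-1$ in the minor. This gives $t-2\le k+1$, a contradiction.

\smallskip
\noindent\textbf{Low-rank perturbations}: Cycle codes and cut codes lie in $\TT_{2,3}$ \cite{oxley}. Let $H$ be a parity-check or generator matrix of any code in $\TT_{2,t}$, and let $H'-H$ have rank at most $r$. Suppose that contracting $Z$ and restricting to $X$ turns the column matroid of $H'$ into $\PG(t'-1,2)$. Modulo the span of the columns of $H'$ in $Z$ and the column space of $H'-H$, the columns in $X$ still take at least $2^{t'-r}-1$ values. So the same minor of $H$ has at least that many distinct columns, and its rank is at most $t'+2r$. Lemma~\ref{lem:growth} bounds $t'$ in terms of $t$ and $r$. Hence both the kernel and the row space of $H'$ lie in a proper minor-closed class that depends only on $t$ and $r$. Theorem~\ref{thm:main} thus gives deterministic algorithms for the girth and cogirth problems of \cite{gk}, even when the graph and the perturbation are not given.

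\section{Conclusion}
\label{sec:conclusion}

Excluding any one binary code as a minor makes the minimum distance computable in deterministic polynomial time. The same holds for list decoding up to a fixed multiple of the distance, and for listing the trapping sets of that size with a fixed number of unsatisfied checks. Our proof gives an exponent that grows with the excluded minor, and we do not know whether this dependence can be avoided. We also do not know whether Corollary~\ref{cor:pieces} holds with a single family of $n^{O(1)}$ sets for codewords of all weights.

\end{document}
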